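# A SHORT PROOF OF STRONG CONVERGENCE OF VISCOSITY PROJECTED SUBGRADIENT METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Xu, extending a theorem of Maingé, proved that a viscosity version of the projected ε-subgradient method converges in norm in a Hilbert space. We give a short, self-contained proof under the same conditions on the parameters. The proof estimates one step of the method outside a small ball around the limit. It requires no bound on the iterates or the subgradients, and no analysis of weak cluster points. As a result, the assumption that the ε-subdifferential is bounded on bounded sets can be dropped: the objective need only be convex and continuous on the whole space and have a minimizer on the closed convex constraint set. The same argument applies to the second viscosity algorithm of Fu and Xu.

**Key Words and Phrases:** Projection, ε-subgradient, viscosity approximation, nonsmooth convex minimization, strong convergence.

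**2020 Mathematics Subject Classification:** 90C25, 47J25, 47H09.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in C}\varphi(x). \tag{1.1}$$

Throughout the paper, $H$ is a real Hilbert space, $C\subset H$ is closed and convex, $\varphi:H\to\mathbb R$ is convex and continuous, and the solution set $S$ of (1.1) is nonempty.

Alber, Iusem and Solodov [1] studied the projected, inexact form of Shor's subgradient method [9],

$$x_{n+1}=P_C\Big(x_n-\frac{\lambda_n}{\max\{1,\|u_n\|\}}u_n\Big),\qquad u_n\in\partial_{\varepsilon_n}\varphi(x_n).$$

For suitable $(\lambda_n)$ and $(\varepsilon_n)$, they obtained weak convergence under the following hypothesis.

**Assumption A.** For every $\varepsilon\ge0$, the operator $\partial_\varepsilon\varphi$ maps bounded sets to bounded sets.

Maingé [7] achieved convergence in norm by adding a vanishing regularization term. Fu and Xu [4] then replaced the anchor point in that term by a contraction $h$. Their viscosity approximation method (VAM) starts from $x_0\in C$ and sets

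$$x_{n+1}=P_C\Big(x_n-\frac{\lambda_n}{\eta_n}d_n\Big),\qquad d_n=u_n+\alpha_n(x_n-h(x_n)),\qquad \eta_n=\max\{\eta,\|d_n\|\}, \tag{1.2}$$

where $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$, $\eta>0$, and $\lambda_n,\alpha_n,\varepsilon_n\ge0$. Their main result is the following.

**Theorem 1.1.** [4, Theorem 4.3] *Let Assumption A hold, let $h:H\to H$ be a contraction, and suppose that*

(i) $\sum\lambda_n=\infty$ *and* $\sum\lambda_n^2<\infty$;

(ii) $\alpha_n\to0$, $\sum\alpha_n=\infty$ *and* $\sum\alpha_n\lambda_n=\infty$;

(iii) $\sum\varepsilon_n\lambda_n<\infty$.

*Then the iterates (1.2) converge in norm to the unique fixed point $q$ of $P_Sh$.*

Maingé's proof, for constant $h$, rests on a lemma that selects special indices of a nonmonotone real sequence. The proof in [4], the simplest previously known to us, avoids that lemma and has four stages:

1. The iterates are shown to be bounded.
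2. Assumption A is used to bound the subgradients.
3. The upper limit of an auxiliary sequence is estimated along a weakly convergent subsequence, whose limit must be shown to solve (1.1).
4. Xu's lemma [10, Lemma 2.5] on perturbed linear recursions is applied.

Our purpose is to replace these stages by a direct estimate. Fix a small ball around $q$. We show that every sufficiently late step taken from outside the ball lowers $\|x_n-q\|^2$ by a fixed multiple of $\alpha_n\lambda_n$, up to a summable error. A late step taken from inside the ball is too short to leave the ball of twice the radius. The normalizing factor $\eta_n$ cancels in the first estimate, so nothing has to be bounded in advance and Assumption A is never used.

Section 2 proves three elementary lemmas. Section 3 deduces Theorem 1.1 and its companion [4, Theorem 4.5], both without Assumption A. Section 4 is a brief summary.

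## 2. Preliminaries

Apart from Banach's contraction principle, the convergence proofs quote only two textbook facts.

**Proposition 2.1.** (See [2].) *Let $K\subset H$ be nonempty, closed and convex.*

(i) *The metric projection $P_K$ is nonexpansive. A point $z\in K$ equals $P_Kx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in K$.*

(ii) *If $K$ is bounded, every continuous convex function on $H$ attains its minimum over $K$.*

**Definition 2.2.** For $\varepsilon\ge0$, we write $u\in\partial_\varepsilon\varphi(x)$ if

$$\varphi(y)\ge\varphi(x)+\langle u,y-x\rangle-\varepsilon\qquad\text{for all }y\in H.$$

From now on, $h:C\to H$ is a contraction with constant $\rho\in[0,1)$. Since $S$ is closed and convex, $P_Sh$ has a unique fixed point $q\in S$. Put

$$Fx=x-h(x),\qquad v=h(q)-q,\qquad \kappa=\frac{1-\rho}{3},\qquad \beta(x)=\varphi(x)-\varphi(q).$$

Then $\beta\ge0$ on $C$, with equality exactly on $S$. Proposition 2.1(i) says that $q$ solves the variational inequality

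$$\langle v,x-q\rangle\le0,\qquad x\in S. \tag{2.1}$$

Since $Fx=(x-q)-(h(x)-h(q))-v$, we have, for $x\in C$,

$$\langle Fx,x-q\rangle\ge3\kappa\|x-q\|^2-\langle v,x-q\rangle,\qquad \|Fx\|\le2\|x-q\|+\|v\|. \tag{2.2}$$

**Lemma 2.3.** *For every $r>0$ there is $L\ge0$ such that*

$$\kappa\|x-q\|^2\le\langle Fx,x-q\rangle+L\min\{1,\beta(x)\}$$

*for all $x\in C$ with $\|x-q\|\ge r$.*

*Proof.* The set

$$K=\{x\in C:\ \kappa(\|x-q\|^2+r^2)\le\langle v,x-q\rangle\}$$

is closed and convex, and its points satisfy $\|x-q\|\le\|v\|/\kappa$. By (2.1) it does not meet $S$. Hence Proposition 2.1(ii) gives $m\in(0,1]$ with $\beta\ge m$ on $K$ (take $m=1$ if $K$ is empty). With $L=\|v\|^2/(\kappa m)$ we have

$$\langle v,x-q\rangle\le\kappa(\|x-q\|^2+r^2)+L\min\{1,\beta(x)\},\qquad x\in C,$$

because the first term on the right suffices off $K$ and the second suffices on $K$. Insert this in (2.2) and use $r^2\le\|x-q\|^2$. □

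**Lemma 2.4.** *Let $r>0$ be such that*

$$\beta(q+z)\le1\qquad\text{whenever }\|z\|\le r. \tag{2.3}$$

*If $x\in C$, $u\in\partial_\varepsilon\varphi(x)$ and $p=\langle u,x-q\rangle+\varepsilon$, then*

$$0\le\beta(x)\le p\qquad\text{and}\qquad r\|u\|\le p+1.$$

*Proof.* Definition 2.2 with $y=q+z$ reads $\beta(x)+\langle u,z\rangle\le p+\beta(q+z)$. Take $z=0$ for the first claim, and the supremum over $\|z\|\le r$ for the second. □

By the continuity of $\varphi$ at $q$, condition (2.3) holds for all sufficiently small $r>0$.

**Lemma 2.5.** *Let $b,s_n,a_n,\delta_n\ge0$, with $\sum a_n=\infty$ and $\sum\delta_n<\infty$. If*

$$s_{n+1}\le\max\{b,\ s_n-a_n\}+\delta_n$$

*for all large $n$, then $\limsup_{n\to\infty}s_n\le b$.*

*Proof.* For large $N$, induction on $n\ge N$ gives

$$s_n\le\max\Big\{b,\ s_N-\sum_{k=N}^{n-1}a_k\Big\}+\sum_{k=N}^{n-1}\delta_k.$$

Let $n\to\infty$, and then $N\to\infty$. □

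## 3. Strong convergence of projected subgradient methods

Each of the three lemmas has antecedents.

Lemma 2.3 is a penalization estimate. It plays the role that the convergence of the Tikhonov path plays in the work of Cominetti, Peypouquet and Sorin [3] on evolution equations, and of May [8] on smooth gradient projection.

Lemma 2.4 is a form of Shor's observation [9] that a normalized subgradient step can be analyzed through the values of the objective near a minimizer. Grimmer [5] used this idea to obtain rates in finite dimensions without global Lipschitz continuity.

Lemma 2.5 expresses a classical argument for subgradient methods: descent outside a neighborhood of the target, and short steps inside it (see [9]). Helou and Simões [6] applied that argument to bilevel problems in finite dimensions, assuming bounded subgradients.

Our contribution is to combine these ideas in inequality (3.2) below, which holds however large $x_n$ and $u_n$ may be.

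### 3.1. Viscosity Approximation Method

**Theorem 3.1.** *Let $\varphi:H\to\mathbb R$ be convex and continuous with $S\neq\emptyset$, and let $h:C\to H$ be a contraction. Suppose that*

(i) $\sum\lambda_n^2<\infty$;

(ii) $\alpha_n\to0$ *and* $\sum\alpha_n\lambda_n=\infty$;

(iii) $\sum\varepsilon_n\lambda_n<\infty$.

*Then every sequence generated by VAM (1.2) converges in norm to the fixed point $q$ of $P_Sh$.*

*Proof.* Put

$$s_n=\|x_n-q\|^2,\qquad p_n=\langle u_n,x_n-q\rangle+\varepsilon_n,\qquad \delta_n=\lambda_n^2+\frac2\eta\lambda_n\varepsilon_n, \tag{3.1}$$

so that $\sum\delta_n<\infty$. Fix $r>0$ satisfying (2.3), and take $L$ from Lemma 2.3. Let $n$ be so large that $(L+1)\alpha_n\le1$ and $\lambda_n\le r$.

Suppose first that $\|x_n-q\|\ge r$, so that $1\le s_n/r^2$ and $\|x_n-q\|\le s_n/r$. Lemma 2.4 and (2.2) give

$$\eta_n\le\eta+\frac{p_n+1}{r}+2\|x_n-q\|+\|v\|\le M(p_n+\kappa s_n),$$

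where $M=(\eta+r^{-1}+2r+\|v\|)/(\kappa r^2)$. Since $0\le\beta(x_n)\le p_n$, Lemma 2.3 gives $\kappa s_n\le\langle Fx_n,x_n-q\rangle+Lp_n$. Therefore

$$\frac{\alpha_n\eta_n}{M}\le(L+1)\alpha_np_n+\alpha_n\langle Fx_n,x_n-q\rangle\le\langle d_n,x_n-q\rangle+\varepsilon_n. \tag{3.2}$$

As $P_C$ is nonexpansive and $\|d_n\|\le\eta_n$, it follows that

$$s_{n+1}\le s_n-\frac{2\lambda_n}{\eta_n}\langle d_n,x_n-q\rangle+\lambda_n^2\le s_n-\frac2M\alpha_n\lambda_n+\delta_n.$$

If instead $\|x_n-q\|<r$, then $\|x_{n+1}-q\|\le r+\lambda_n\le2r$.

In both cases,

$$s_{n+1}\le\max\Big\{4r^2,\ s_n-\frac2M\alpha_n\lambda_n\Big\}+\delta_n.$$

Lemma 2.5 yields $\limsup s_n\le4r^2$, and $r$ can be taken arbitrarily small. □

**Remark 3.2.** Theorem 3.1 contains Theorem 1.1. It therefore also contains Maingé's theorem [7, Theorem 3.1], in which $h$ is constant and $\varepsilon_n=O(\lambda_n)$. The omitted conditions $\sum\lambda_n=\sum\alpha_n=\infty$ follow from (i) and (ii).

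Condition (iii) allows $(\varepsilon_n)$ to be unbounded. In that case Assumption A, which concerns a fixed $\varepsilon$, does not by itself bound $(u_n)$ along a bounded sequence of iterates. The proof above covers this case with no additional argument.

**Example 3.3.** Assumption A is a genuine restriction. On $C=H=\ell^2$, with unit vectors $e_k$, let

$$\varphi(x)=\sum_{k\ge2}\xi_k^{2k},\qquad x=(\xi_k)_{k\ge1}.$$

This function is finite, convex and bounded on the unit ball, hence continuous. Its set of minimizers is $S=\mathbb Re_1$. For $k\ge2$ we have $\varphi(x)\ge\xi_k^{2k}\ge1+2k(\xi_k-1)$, so $2ke_k\in\partial\varphi(e_k)$. Thus Assumption A fails, while Theorem 3.1 applies.

### 3.2. A Second Viscosity Approximation Method

Fu and Xu also considered applying the contraction after the projection. For $h:C\to C$ and $x_0\in C$, their second algorithm is

$$y_n=P_C\Big(x_n-\frac{\lambda_n}{\eta_n}u_n\Big),\qquad x_{n+1}=\gamma_nh(x_n)+(1-\gamma_n)y_n, \tag{3.3}$$

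where $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$, $\lambda_n>0$, $\gamma_n\in(0,1)$, and now $\eta_n=\max\{\eta,\|u_n\|\}$ with $\eta>0$. The next result is [4, Theorem 4.5] without Assumption A. Our $\lambda_n$ is denoted by $\alpha_n$ there.

**Theorem 3.4.** *Let $\varphi:H\to\mathbb R$ be convex and continuous with $S\ne\emptyset$, and let $h:C\to C$ be a contraction. Suppose that*

(i) $\sum\lambda_n^2<\infty$;

(ii) $\gamma_n/\lambda_n\to0$ *and* $\sum\gamma_n=\infty$;

(iii) $\sum\varepsilon_n\lambda_n<\infty$.

*Then every sequence generated by (3.3) converges in norm to the fixed point $q$ of $P_Sh$.*

*Proof.* Keep the notation (3.1), and choose $r$ and $L$ as before. Put $A=\eta+2/r$ and $B=2+\|v\|/r$. By (i) and (ii), all large $n$ satisfy

$$\gamma_n\le\tfrac12,\qquad 2AL\gamma_n\le\lambda_n,\qquad 2B^2\gamma_n\le\kappa,\qquad \lambda_n+Br\gamma_n\le r.$$

For such $n$, let $z_n=\gamma_nx_n+(1-\gamma_n)y_n$. Then

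$$x_{n+1}=z_n-\gamma_nFx_n,\qquad \|z_n-x_n\|\le\lambda_n. \tag{3.4}$$

Lemma 2.4 gives $\eta_n\le A\max\{1,p_n\}$, and hence $p_n/\eta_n\ge\min\{1,\beta(x_n)\}/A$. Nonexpansiveness of $P_C$ gives $\|y_n-q\|^2\le s_n-2\lambda_np_n/\eta_n+\delta_n$. By the convexity of $\|\cdot\|^2$,

$$\|z_n-q\|^2\le s_n-\frac{\lambda_np_n}{\eta_n}+\delta_n\le s_n-2\gamma_nL\min\{1,\beta(x_n)\}+\delta_n. \tag{3.5}$$

Suppose that $\|x_n-q\|\ge r$. Then $\|Fx_n\|^2\le B^2s_n$ by (2.2). Using (3.4), the inequality $2\gamma_n\lambda_n\|Fx_n\|\le\gamma_n^2\|Fx_n\|^2+\lambda_n^2$, and then (3.5) with Lemma 2.3, we obtain

$$\begin{aligned}
s_{n+1}&\le\|z_n-q\|^2-2\gamma_n\langle Fx_n,x_n-q\rangle+2\gamma_n^2\|Fx_n\|^2+\lambda_n^2\\
&\le s_n-2\kappa\gamma_ns_n+2B^2\gamma_n^2s_n+2\delta_n\\
&\le s_n-\kappa r^2\gamma_n+2\delta_n.
\end{aligned}$$

If instead $\|x_n-q\|<r$, then (3.4) and (2.2) give $\|x_{n+1}-q\|\le r+\lambda_n+Br\gamma_n\le2r$.

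Lemma 2.5 now yields $\limsup s_n\le4r^2$ for every sufficiently small $r>0$. □

## 4. Conclusions

Both viscosity theorems of Fu and Xu [4, Theorems 4.3 and 4.5] follow from a descent estimate outside a small ball around the limit. Weak compactness enters only once, through the existence of a minimizer on the bounded convex set in Lemma 2.3, and it is never applied to the iterates. Under the original parameter conditions, the two theorems hold without Assumption A for every continuous convex function on $H$ that attains its minimum over $C$.
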